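\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\td}{\mathrm{d}_{\mathrm{TD}}}
\newcommand{\ecl}{\epsilon^{\star}_{\mathrm{Cl}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Ex}{\mathbf{E}}

\title{Cloning is as Hard as Learning\\ for Every Class of Stabilizer States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
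\maketitle

\begin{abstract}
Cloning and learning an unknown $n$-qubit stabilizer state both take $\Theta(n)$ copies. Often, however, more is known about the state: it may be a sparse graph state, or the output of a shallow circuit. Can such a promise help a cloner more than it helps a learner?

We show that it cannot. For every class of pure stabilizer states, the sample complexities of cloning and learning differ by at most an absolute additive constant. More strongly, any $t\to t+1$ cloner of fidelity $\gamma$ yields a learner that uses $t+\lceil\log_2(1/(\gamma\delta))\rceil+10$ copies and fails with probability at most $\delta$. This is optimal up to the additive constant. The reduction needs no description of the class, and it is efficient when $\gamma$ is inverse polynomial. For arbitrary classes of mixed stabilizer states, and for sample amplification of arbitrary classes of subgroups of a finite group, we prove the equivalence of sample complexities at every constant error below $1/2$. It fails at error $1/2$. All these results come from one property of these states: each additional copy halves the variance with which an observable can be estimated.
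\end{abstract}

\tableofcontents

\section{Introduction}

Whoever can learn a quantum state can make more copies of it. Quantitative versions of the \textit{No-Cloning} theorem~\cite{WZ82,Die82} ask whether there is a cheaper way. For unrestricted pure states~\cite{Wer98}, and for mixed states of bounded rank~\cite{FGSS26,JSO26}, producing one extra copy has the sample complexity of tomography. Bansal, Caro and Mahajan~\cite{BCM26} posed the question for structured classes. They showed that cloning $n$-qubit stabilizer states from fewer than $\lfloor n/3\rfloor$ copies incurs error at least $0.28-o(1)$. Herasymenko, Lin, Verduyn Lunel and Grinko~\cite{HLVG26} then studied Gaussian states and other continuous orbits. The sample complexity of learning stabilizer states is now known to be $n+O(1)$~\cite{CCLW26,HL26}. Combined with the distinguisher of~\cite{BCM26}, this also rules out cloning with small constant error from $n-O(1)$ copies.

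These lower bounds concern particular, highly symmetric classes, and they say nothing about subclasses. Stabilizer states usually come with a further promise, such as a bound on the degree of a graph or on the depth of a circuit. A promise can make both tasks much cheaper, and it is not clear that it should help them equally. So we ask:

\begin{center}
\textit{Is there any class of stabilizer states that is easier to clone than to learn?}
\end{center}

Just outside the stabilizer formalism such classes exist. There is a class of degree-$3$ phase states, each a superposition of two stabilizer states, that can be cloned from $O(1)$ copies but takes $\Omega(n)$ copies to learn (Proposition~\ref{prop:cubic}).

Sample complexity bounds also leave open whether an \emph{efficient} cloner can work with fewer copies than any efficient learner. Computational no-cloning and no-learning assumptions are compared in~\cite{FGSY25}, and a related oracle separation is known~\cite{NZ24}. This gives a second question:

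\begin{center}
\textit{Can a cloner for stabilizer states be turned into a learner, efficiently and with few extra copies?}
\end{center}

We answer the first question negatively and the second positively.

\subsection{Framework}

We use the framework of~\cite{BCM26}. Logarithms are to base $2$.

\paragraph{Cloning and sample amplification.}
The optimal cloning error of a class $\mc S$ of states is
\begin{equation}
\ecl(\mc S,t,t+1)=\min_{\Lambda}\max_{\sigma\in\mc S}\td\big(\Lambda(\sigma^{\otimes t}),\sigma^{\otimes t+1}\big),
\end{equation}
where $\Lambda$ ranges over channels and $\td$ is the trace distance. For a class of diagonal states, this is the minimax error of classical sample amplification~\cite{AGSV20,AGHSV24}. For a pure state $\psi=\ket\psi\bra\psi$ we also use the global fidelity
\begin{equation}
f_\Lambda(\psi)=\tr\big(\psi^{\otimes t+1}\Lambda(\psi^{\otimes t})\big)\geq 1-\td\big(\Lambda(\psi^{\otimes t}),\psi^{\otimes t+1}\big),
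\end{equation}
and we put $F_t(\mc S)=\max_\Lambda\min_{\psi\in\mc S}f_\Lambda(\psi)$.

\paragraph{Learning.}
For a finite class $\mc S$, let
\begin{equation}
p_t(\mc S)=\max_{\text{POVM }\{M_\sigma\}}\ \min_{\sigma\in\mc S}\tr(M_\sigma\sigma^{\otimes t}),
\qquad
N(\mc S)=\min\{t: p_t(\mc S)\geq 2/3\}.
\end{equation}
Distinct states in our classes are at trace distance at least $1/2$, so identifying the state is the same as learning it to a small constant error. Learning and re-preparing shows that $\ecl(\mc S,t,t+1)\le 1-p_t(\mc S)$.

\paragraph{The states.}
Besides pure and mixed stabilizer states, we consider the \emph{subgroup states} and \emph{subgroup distributions} of a finite group $G$, which need not be Abelian:
\begin{equation}
\ket H=\frac1{\sqrt{|H|}}\sum_{h\in H}\ket h,\qquad \sigma_H=\frac1{|H|}\sum_{h\in H}\ket h\bra h,\qquad H\le G.
\end{equation}
The parity distributions and subspace distributions of~\cite{BCM26} are subgroup distributions. So are their canonical mixed instances of the Abelian state hidden subgroup problem, with $G$ the dual group.

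\subsection{Overview of the Main Results}

Table~\ref{table} summarises our bounds. None of the constants depends on the class, the number of qubits or the group.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Class} $\mc S$, with $N=N(\mc S)$ & \textbf{Cloning error from $t<N$ copies}\\
\hline
Any class of pure stabilizer or subgroup states & $\ge 1-2^{t-N+13}$ (Corollary~\ref{cor:pure})\\
\hline
Any class of mixed stabilizer states & $\ge 1/2-26/(N-t)$ (Theorem~\ref{thm:mixed})\\
\hline
Any class of subgroup distributions & $\ge 1/2-26/(N-t)$ (Theorem~\ref{thm:mixed})\\
\hline
A class of degree-$3$ phase states, $N=\Omega(n)$ & $\le (t+1)^{-1/2}$ (Proposition~\ref{prop:cubic})\\
\hline
\end{tabular}
\caption{\textbf{Cloning below the learning threshold.} In the first three rows, the error above the threshold is at most $2^{N-t+7}$ (Theorem~\ref{thm:threshold}).}
\label{table}
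\end{table}

\paragraph{Pure states.} Our main result is a reduction from learning to cloning.

\begin{theorem}[Pure States -- Informal]\label{thm:inf-pure}
Let $\mc S$ be any class of pure $n$-qubit stabilizer states.
\begin{enumerate}
\item \textbf{Reduction:} A $t\to t+1$ cloner with fidelity $\gamma$ on $\mc S$ yields a learner for $\mc S$ that uses $t+\lceil\log(1/(\gamma\delta))\rceil+10$ copies and fails with probability at most $\delta$. If the cloner is efficient and $\gamma,\delta\geq1/\mathrm{poly}(n)$, then the learner is efficient.
\item \textbf{Common threshold:} Cloning $\mc S$ with error $1/3$ takes between $N(\mc S)-13$ and $N(\mc S)$ copies. From $N(\mc S)-k$ copies, the best cloning fidelity is $O(2^{-k})$.
\end{enumerate}
The bounds on the number of copies also hold for any class of subgroup states.
\end{theorem}

The dependence on $\gamma$ and $\delta$ is optimal (Remark~\ref{rem:optimal}). By point 2, every learning lower bound for a class of stabilizer states is a cloning lower bound with an exponential strong converse. For example, graph states of maximum degree $\Delta\le n^{0.99}$ take $\Theta(\Delta\log n)$ copies to clone (Corollary~\ref{cor:examples}).

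\paragraph{Mixed states and sample amplification.}
Here weak cloners can be useless: one parity example can be produced from no data with error $1/2$, by guessing its label. We show that $1/2$ is exactly the critical error.

\begin{theorem}[Mixed States -- Informal]\label{thm:inf-mixed}
Let $\mc S$ be any class of mixed stabilizer states or of subgroup distributions.
\begin{enumerate}
\item \textbf{Sharp threshold:} The optimal probability of learning $\mc S$ is $O(2^{-k})$ from $N(\mc S)-k$ copies, and $1-O(2^{-k})$ from $N(\mc S)+k$ copies.
\item \textbf{Lower bound:} Cloning or amplifying $\mc S$ with error $1/2-\eta$ takes at least $N(\mc S)-26/\eta$ copies.
\end{enumerate}
\end{theorem}

The general lower bounds of~\cite{BCM26} are expressed through a one-step jump in an identification probability, which has to be estimated for each class. Theorem~\ref{thm:inf-mixed} needs no such estimate, and the subgroups need not have equal order.

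\subsection{Techniques}

\paragraph{Each copy halves the variance.}
Take an observable on $t$ copies of a state and average it over the permutations of $t+c$ copies. This multiplies its variance by at most $t/(t+c)$, as for Hoeffding's U-statistics~\cite{Hoe48}. Tensor powers of stabilizer states have many more symmetries, given by the stochastic orthogonal group. Gross, Nezami and Walter~\cite{GNW21} used these to prove a de Finetti theorem with exponential convergence and a prefactor $2^{O(n^2)}$. We show by counting orbits that averaging over these symmetries multiplies the variance by at most $4\cdot2^{-c}$, with no dependence on $n$. For subgroups, Nielsen moves give the same bound. The closest classical result we know is Rossman's sharp threshold theorem for monotone properties of random subspaces of $\mathbb F_q^n$~\cite{Ros19}.

\paragraph{From one extra copy to arbitrarily many.}
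Given a weak cloner and $c$ spare copies, we place the cloner between the projectors onto the invariant subspaces of its input and output. This is modelled on Werner's cloner~\cite{Wer98}, which projects onto the symmetric subspace. The true input and the ideal output are then almost a pair of singular vectors, with singular value at least $\sqrt\gamma$. Raising that singular value to $1$, as in~\cite{GSLW19}, gives a cloner with error $O(2^{-c/2}/\sqrt\gamma)$. Aaronson and Christiano~\cite{AC12} amplify counterfeiters in a similar way using a verifier for the state. We have no verifier, and the invariant subspaces take its place.

The new copy can now serve as one more spare copy, so the next round is more accurate than the last. The errors form a geometric series, and we obtain any number of copies with small total error. We then run an ordinary learner. For exact cloners, iterating and then measuring is a standard argument~\cite{BBLW06}. It is the summability of the errors that makes it work for weak ones.

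\paragraph{Mixed states.}
Below the threshold, the variance bound forces the learning probability to fall, on average, by a factor of nearly $2$ or more for each copy removed. A cloner with error $\epsilon$ lets us remove a copy while keeping almost a $1-\epsilon$ fraction of the learning probability, even when that probability is tiny. These two statements conflict when $\epsilon<1/2$.

\subsection{Directions for Future Work}

\paragraph{Efficient reductions for mixed states.}
Our proof of Theorem~\ref{thm:inf-mixed} gives no efficient reduction. We also do not know whether the term $26/(N-t)$ can be made exponentially small in $N-t$.

\paragraph{Locating the threshold.}
We show that cloning and learning share a threshold without computing it. Does $N(\mc S)$ have a combinatorial description in terms of the intersections of the stabilizer groups in $\mc S$?

\paragraph{Few non-Clifford gates.}
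The equivalence fails at stabilizer rank two. It may still hold for every class of states prepared with $k$ non-Clifford gates, with an additive loss that depends only on $k$.

\section{Notation and Preliminaries}

All Hilbert spaces are finite-dimensional. We reorder tensor factors and omit identity operators where this causes no confusion.

\subsection{Stabilizer States}
A mixed stabilizer state on $n$ qubits is the normalised projector onto the joint $+1$ eigenspace of $k\le n$ independent commuting signed Pauli operators. It is pure if $k=n$. Equivalently, it has the form $C(\ket{0^k}\bra{0^k}\otimes I/2^{n-k})C^\dagger$ for a Clifford unitary $C$. In particular, it has a purification that is a stabilizer state on $2n$ qubits. Up to phases, the Clifford group is generated by CNOT, Hadamard and $\mathrm{diag}(1,i)$ gates.

\begin{fact}[Bell sampling~\cite{Mon17}; see also~\cite{CCLW26}]\label{fact:bell}
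Any pure $n$-qubit stabilizer state can be identified with failure probability at most $\delta$ from $O(n+\log(1/\delta))$ copies, in time $\mathrm{poly}(n,\log(1/\delta))$.
\end{fact}

\subsection{Sequential Measurements and Singular Values}

\begin{fact}[Quantum union bound~\cite{Gao15}]\label{fact:gao}
If the projective measurements $\{Q_i,I-Q_i\}$ are applied in sequence to a state $\rho$, then the probability that some outcome is not $Q_i$ is at most $4\sum_i\tr((I-Q_i)\rho)$.
\end{fact}

Let $A:\mc X\to\mc Y$ be a contraction with singular value decomposition $\sum_i s_i\ket{y_i}\bra{x_i}$. For an odd function $g:[-1,1]\to[-1,1]$, we write $g(A)=\sum_i g(s_i)\ket{y_i}\bra{x_i}$. A \emph{dilation} of $A$ is an isometry $W:\mc X\to\mc Y\otimes\mc F$ with $(I\otimes\bra0)W=A$. Every contraction has one. A \emph{block encoding} of $A$ is a unitary circuit that implements a dilation of $A$ when its ancillas start in $\ket0$.

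\begin{fact}[Singular value transformation~\cite{GSLW19}]\label{fact:qsvt}
For $\theta,\xi\in(0,1/2]$ there is an efficiently computable odd polynomial $g:[-1,1]\to[-1,1]$ of degree $\ell=O(\theta^{-1}\log(1/\xi))$ with $g\geq1-\xi$ on $[\theta,1]$. Given a block encoding of $A$, one obtains a block encoding of $g(A)$ from $O(\ell)$ uses of it and its inverse. The number of further gates per use is linear in the number of qubits.
\end{fact}

\section{Self-Averaging Families and Learning Thresholds}

Our bounds on the number of copies use only the following two properties.

\begin{definition}[Self-Averaging Family]\label{def:sa}
Let $\mc E$ be a finite set of states on $\mc H$, each of the form $\sigma=\Pi_\sigma/\rank\sigma$ for a projector $\Pi_\sigma$. We call $\mc E$ \emph{self-averaging} if the following hold.
\begin{enumerate}
\item \textbf{Separation:} $\tr(\Pi_\tau\sigma)\le1/2$ for all distinct $\sigma,\tau\in\mc E$ with $\rank\tau\le\rank\sigma$.
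\item \textbf{Averaging:} There are purifications $\ket{\Psi_\sigma}\in\mc H\otimes\mc H'$ and, for each $T$, a finite group $\Gamma_T$ with unitary representations $R_T$ on $\mc H^{\otimes T}$ and $R'_T$ on $\mc H'^{\otimes T}$, as follows. The projector $P_T=\Ex_{O\in\Gamma_T}R_T(O)\otimes R'_T(O)$ fixes every $\ket{\Psi_\sigma}^{\otimes T}$, and for all $t,c\geq0$ and $\sigma\in\mc E$,
\begin{equation}\label{eq:avg}
\norm{P_{t+c}(\ket\varphi\otimes\ket{\Psi_\sigma}^{\otimes c})}^2\le4\cdot2^{-c}\norm{\varphi}^2
\qquad\text{whenever }\ket\varphi\perp\ket{\Psi_\sigma}^{\otimes t}.
\end{equation}
\end{enumerate}
The family is \emph{pure} if one can take $\mc H'=\C$ and $R'_T$ trivial.
\end{definition}

Every subset of a self-averaging family is self-averaging. Moreover, each $R_T(O)\otimes R_T'(O)$ fixes $\ket{\Psi_\sigma}^{\otimes T}$, so $R_T(O)$ commutes with $\sigma^{\otimes T}$.

\subsection{Stabilizer States}

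\begin{theorem}\label{thm:stab}
The pure $n$-qubit stabilizer states form a pure self-averaging family. The mixed $n$-qubit stabilizer states form a self-averaging family.
\end{theorem}

\begin{proof}
\textbf{Separation.} If $\sigma\ne\tau$ and $\rank\tau\le\rank\sigma$, then the support of $\sigma$ is not contained in that of $\tau$. So some stabilizer $Q$ of $\tau$ has $\tr(Q\sigma)\neq1$, which means $\tr(Q\sigma)\in\{0,-1\}$. Since $\Pi_\tau\le(I+Q)/2$, we get $\tr(\Pi_\tau\sigma)\le1/2$.

\textbf{The symmetries.} These are taken from~\cite{GNW21}, and we verify what we need. Let $\Gamma_T\le\mathrm{GL}(\Z_2^T)$ be generated by the involutions
\begin{equation}
x\mapsto x+(x\cdot v)v,\qquad |v|\in\{2,6\},
\end{equation}
where $|\cdot|$ is the Hamming weight. Those with $|v|=2$ generate the coordinate permutations. The identity $|x+y|=|x|+|y|-2|x\wedge y|$ shows that $\Gamma_T$ preserves weights modulo $4$, and hence inner products modulo $2$.

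Label the computational basis of $T$ copies by matrices $X\in\Z_2^{T\times n}$, with one row per copy, and set $R_T(O)\ket X=\ket{OX}$. Consider the three Clifford generators, applied to all copies at once. CNOT adds one column to another. The phase gate multiplies by $i^{|x|}$, where $x$ is a column. The Hadamard gate acts on a column with matrix entries $2^{-T/2}(-1)^{x\cdot y}$. All three commute with $R_T(O)$, so $P_T$ commutes with $C^{\otimes T}$ for every Clifford $C$. For pure states it is therefore enough to treat $\ket{0^n}$, whose tensor powers are clearly fixed.

\textbf{Orbits of vectors.} Inequality \eqref{eq:avg} is trivial if $t=0$ or $c=0$. Let $t,c\geq1$ and $T=t+c$, and let $x\in\Z_2^t\times\{0^c\}$ be nonzero. We claim that
\begin{equation}\label{eq:orbit}
\Pr_{O\in\Gamma_T}\big[Ox\in\Z_2^t\times\{0^c\}\big]\le4\cdot2^{-c}.
\end{equation}
A vector of weight $w$ with $1\le w\le T-5$ can be mapped to one of weight $w+4$: choose $v$ with one position inside its support and five outside. Thus the orbit of $x$ consists of all $y\notin\{0^T,1^T\}$ with $|y|\equiv|x|\pmod4$. For $T\geq6$, its size is at least
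\begin{equation}
\frac14\sum_{k=0}^3 i^{-k|x|}(1+i^k)^T-2\ \geq\ 2^{T-2}-2^{T/2-1}-2\ \geq\ 2^{T-3}.
\end{equation}
For $T\le5$, its size is at least $T\geq2^{T-3}$. All its elements have the same weight parity, so at most $2^{t-1}$ of them lie in $\Z_2^t\times\{0^c\}$. As $Ox$ is uniform on the orbit, \eqref{eq:orbit} follows.

\textbf{Orbits of matrices.} Let $\mc V$ be the set of nonzero matrices whose last $c$ rows vanish. If $\ket\varphi\perp\ket{0^n}^{\otimes t}$, then $\ket\varphi\otimes\ket{0^n}^{\otimes c}=\sum_{X\in\mc V}\varphi_X\ket X$. Applying \eqref{eq:orbit} to a nonzero column gives $|\Omega\cap\mc V|\le4\cdot2^{-c}|\Omega|$ for every orbit $\Omega$ of matrices. By Cauchy--Schwarz,
\begin{equation}
\norm{P_T(\ket\varphi\otimes\ket{0^n}^{\otimes c})}^2
=\sum_\Omega\frac1{|\Omega|}\Big|\sum_{X\in\Omega\cap\mc V}\varphi_X\Big|^2
\le4\cdot2^{-c}\norm\varphi^2 .
\end{equation}

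\textbf{Mixed states.} Apply the pure case to stabilizer purifications on $2n$ qubits. The representation for $2n$ qubits is the tensor product of two copies of the representation for $n$ qubits, as Definition~\ref{def:sa} requires.
\end{proof}

\subsection{Subgroups of a Finite Group}

\begin{theorem}\label{thm:groups}
For every finite group $G$, the subgroup states form a pure self-averaging family, and the subgroup distributions form a self-averaging family.
\end{theorem}

\begin{proof}
Separation follows from Lagrange's theorem, because $|\langle H|K\rangle|^2=|H\cap K|^2/(|H||K|)$ and $\tr(\Pi_{\sigma_K}\sigma_H)=|H\cap K|/|H|$.

Let $\Gamma_T$ be the group of permutations of $G^T$ generated by the Nielsen moves $z_i\mapsto z_iz_j$, $i\neq j$. It preserves the set $H^T$, so it fixes $\ket H^{\otimes T}$. Let $T=t+c$ with $t,c\geq1$, and write tuples as $(x,y)\in G^t\times G^c$. Put $U_k\ket g=\ket{gk^{-1}}$, and for $K\le G$ let $Q_K$ be the projector $\Ex_{k\in K}U_k$.

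Split $\ket\varphi\perp\ket H^{\otimes t}$ into a part $\ket{\varphi_0}$ supported on $H^t$ and a part $\ket{\varphi_1}$ supported outside $H^t$. After we append $\ket H^{\otimes c}$ and apply $P_T$, the first is supported on $H^T$ and the second outside it. So we can treat them separately. In each case we bound $P_T$ from above by the projector onto the vectors fixed by a subgroup of $\Gamma_T$.

\textbf{The part outside $H^t$.} Use the subgroup generated by the moves $y_j\mapsto y_jx_i$. Its projector is $\sum_x\ket x\bra x\otimes Q_{K(x)}^{\otimes c}$, where $K(x)$ is generated by the entries of $x$. For $x\notin H^t$,
\begin{equation}
\bra HQ_{K(x)}\ket H=|H\cap K(x)|/|K(x)|\le1/2 .
\end{equation}
Hence $\norm{P_T(\ket{\varphi_1}\otimes\ket H^{\otimes c})}^2\le2^{-c}\norm{\varphi_1}^2$.

\textbf{The part on $H^t$.} Use the subgroup generated by the moves $x_i\mapsto x_iy_j$. It gives
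\begin{equation}\label{eq:inside}
\norm{P_T(\ket{\varphi_0}\otimes\ket H^{\otimes c})}^2\le\Ex_{y\in H^c}\norm{Q_{K(y)}^{\otimes t}\varphi_0}^2 .
\end{equation}
The vector $\ket{\varphi_0}$ lies in the orthogonal sum of the spaces
\begin{equation}
\mc W_i=\ket H^{\otimes i-1}\otimes\ket H^\perp\otimes\C[H]^{\otimes t-i},\qquad 1\le i\le t,
\end{equation}
where the complement is taken in $\C[H]$. Each $\mc W_i$ is invariant under $Q_{K(y)}^{\otimes t}$, so we may assume $\ket{\varphi_0}\in\mc W_i$. For $h\in H$, let $D_h$ apply $(I+U_h)/2$ to the $i$th factor. It preserves $\mc W_i$. Since $\Ex_{h\in H}U_h$ vanishes on $\ket H^\perp$, we have $\Ex_h\norm{D_hw}^2=\norm w^2/2$ for all $w\in\mc W_i$. Finally,
\begin{equation}
Q_{K(y)}^{\otimes t}=Q_{K(y)}^{\otimes t}D_{y_c}\cdots D_{y_1}.
\end{equation}
So the right side of \eqref{eq:inside} is at most $\Ex_y\norm{D_{y_c}\cdots D_{y_1}\varphi_0}^2=2^{-c}\norm{\varphi_0}^2$.

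\textbf{Distributions.} The subgroup state of $\{(h,h):h\in H\}\le G\times G$ purifies $\sigma_H$. Nielsen moves act on $(G\times G)^T=G^T\times G^T$ factor by factor, so the pure case for $G\times G$ applies.
\end{proof}

\subsection{A Sharp Threshold for Learning}

For an operator $Y$ on $\mc H^{\otimes T}$, write $\overline Y=\Ex_{O}R_T(O)YR_T(O)^\dagger$. It has the same expectation as $Y$ in every state $\sigma^{\otimes T}$ of the family.

\begin{lemma}[Variance Halving]\label{lem:var}
Let $\sigma$ belong to a self-averaging family, and let $\ket\Psi=\ket{\Psi_\sigma}$. Let $Y$ be any operator on $\mc H^{\otimes t}$, and put $w=\tr(Y\sigma^{\otimes t})$. Then
\begin{equation}
\big\lVert\big(\overline{Y\otimes I^{\otimes c}}-w\big)\ket\Psi^{\otimes t+c}\big\rVert^2\le4\cdot2^{-c}\big(\tr(Y^\dagger Y\sigma^{\otimes t})-|w|^2\big).
\end{equation}
The same holds with $\Pi_\sigma^{\otimes c}$ in place of $I^{\otimes c}$.
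\end{lemma}

\begin{proof}
For an operator that does not act on the purifying registers, conjugation by $R_T(O)$ equals conjugation by $R_T(O)\otimes R'_T(O)$. Also $\Pi_\sigma\ket\Psi=\ket\Psi$. So in both cases the vector on the left is $P_{t+c}(\ket\varphi\otimes\ket\Psi^{\otimes c})$, where $\ket\varphi=(Y-w)\ket\Psi^{\otimes t}$ is orthogonal to $\ket\Psi^{\otimes t}$. Apply \eqref{eq:avg}.
\end{proof}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:inf-mixed}, Point 1]\label{thm:threshold}
Let $\mc S$ be self-averaging, and write $p_t=p_t(\mc S)$ and $N=N(\mc S)$. For all $t,c\geq0$,
\begin{equation}\label{eq:product}
p_t\,(1-p_{t+c})\le72\cdot2^{-c}.
\end{equation}
Consequently, $p_t\le432\cdot2^{t-N}$ and $1-p_t\le108\cdot2^{N-t}$ for all $t$.
\end{theorem}

\begin{proof}
Let $\{M_\tau\}$ attain $\gamma=p_t>0$, and put $T=t+c$. Define $B_\tau=\overline{M_\tau\otimes\Pi_\tau^{\otimes c}}\geq0$, and let $Q_\tau$ be its spectral projector for $[\gamma/2,\infty)$. The new learner lists $\mc S$ in order of nondecreasing rank, measures each $\{Q_\tau,I-Q_\tau\}$ in turn, and outputs the first $\tau$ with outcome $Q_\tau$.

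Suppose the state is $\sigma$, and let $p=\tr(M_\sigma\sigma^{\otimes t})\geq\gamma$. By Lemma~\ref{lem:var}, $B_\sigma$ has mean $p$ and variance at most $4\cdot2^{-c}p$. Chebyshev's inequality gives
\begin{equation}
\tr\big((I-Q_\sigma)\sigma^{\otimes T}\big)\le\frac{4\cdot2^{-c}p}{(p/2)^2}\le\frac{16\cdot2^{-c}}\gamma .
\end{equation}
For the states listed before $\sigma$, Markov's inequality and separation give
\begin{equation}
\sum_{\tau\text{ before }\sigma}\tr(Q_\tau\sigma^{\otimes T})
\le\frac2\gamma\sum_{\tau\text{ before }\sigma}\tr(M_\tau\sigma^{\otimes t})\tr(\Pi_\tau\sigma)^c\le\frac{2\cdot2^{-c}}\gamma .
\end{equation}
By Fact~\ref{fact:gao}, the learner fails with probability at most $72\cdot2^{-c}/\gamma$. This proves \eqref{eq:product}.

For $t<N$, apply \eqref{eq:product} to the pair $(t,N-1)$ and use $1-p_{N-1}>1/3$. For $t\geq N$, apply it to the pair $(N,t)$ and use $p_N\geq2/3$. This gives the two stated bounds in these ranges, and each is trivial in the other range.
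\end{proof}

\section{Structured Cloning and Sample Amplification}

\subsection{From a Weak Cloner to a Learner}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:inf-pure}, Point 1]\label{thm:reduction}
Let $\mc E$ be a pure self-averaging family, let $\Lambda$ be a channel from $t$ to $t+1$ copies, and let $\gamma,\delta\in(0,1]$. There is a measurement on $t+c$ copies, where
\begin{equation}
c=\lceil\log(1/(\gamma\delta))\rceil+10,
\end{equation}
that identifies every $\psi\in\mc E$ satisfying $f_\Lambda(\psi)\geq\gamma$ with probability at least $1-\delta$.

If $\mc E$ is the set of pure $n$-qubit stabilizer states and $\Lambda$ is given by a circuit of size $s\geq1$, then the measurement has a circuit of size $s\,\gamma^{-1/2}\,\mathrm{poly}(n,t,c)$, which can be computed efficiently from that of $\Lambda$.
\end{theorem}

\begin{proof}
Let $V:\mc H^{\otimes t}\to\mc H^{\otimes t+1}\otimes\mc K$ be a Stinespring isometry for $\Lambda$. For $j\geq c$, define the contraction
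\begin{equation}\label{eq:A}
A_j=(P_{t+j+1}\otimes I_{\mc K})\,(V\otimes I^{\otimes j})\,P_{t+j},
\end{equation}
and let $W_j$ be a dilation of $\mathrm{sgn}(A_j)$. Since $\mc E$ is finite, there is some $L\geq t+c$ and a measurement on $L$ copies that identifies every member of $\mc E$ with failure probability at most $\delta/256$. The learner is the following.
\begin{enumerate}
\item For $j=c,c+1,\dots,L-t-1$, apply $W_j$ to the current $t+j$ copy registers. Keep the $t+j+1$ copy registers it outputs, and set its other registers aside.
\item Apply the $L$-copy measurement.
\end{enumerate}

\textbf{One round.} Fix $\psi\in\mc E$ with $a:=\sqrt{f_\Lambda(\psi)}\geq\sqrt\gamma$. There is a unit vector $\ket m\in\mc K$, depending on $\psi$, such that
\begin{equation}
V\ket\psi^{\otimes t}=a\ket\psi^{\otimes t+1}\ket m+\ket\chi,\qquad(\bra\psi^{\otimes t+1}\otimes I_{\mc K})\ket\chi=0 .
\end{equation}
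It follows that
\begin{equation}
V^\dagger\ket\psi^{\otimes t+1}\ket m=a\ket\psi^{\otimes t}+\ket{\chi'},\qquad\ket{\chi'}\perp\ket\psi^{\otimes t}.
\end{equation}
Both $\ket\chi$ and $\ket{\chi'}$ have norm at most $1$. Put $u_j=\ket\psi^{\otimes t+j}$ and $v_j=\ket\psi^{\otimes t+j+1}\ket m$. The projectors in \eqref{eq:A} fix these vectors, so
\begin{align}
A_ju_j-av_j&=(P_{t+j+1}\otimes I_{\mc K})(\ket\chi\otimes\ket\psi^{\otimes j}),\\
A_j^\dagger v_j-au_j&=P_{t+j}(\ket{\chi'}\otimes\ket\psi^{\otimes j}).
\end{align}
By \eqref{eq:avg}, both right sides have norm at most $2\cdot2^{-j/2}$. For the first, expand $\ket\chi$ in an orthonormal basis of $\mc K$ and apply \eqref{eq:avg} to each coefficient. Lemma~\ref{lem:round} below, with $g=\mathrm{sgn}$ and $\xi=0$, now gives
\begin{equation}\label{eq:step}
\norm{W_ju_j-u_{j+1}\otimes\ket m\ket0}\le8\cdot2^{-j/2}/\sqrt\gamma .
\end{equation}

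\textbf{All rounds.} The $W_j$ are isometries, so the errors in \eqref{eq:step} add. After step 1, the distance of the joint state from $\ket\psi^{\otimes L}\otimes(\ket m\ket0)^{\otimes L-t-c}$ is at most
\begin{equation}
\frac8{\sqrt\gamma}\sum_{j\geq c}2^{-j/2}\le\frac{28\cdot2^{-c/2}}{\sqrt\gamma}\le\frac78\sqrt\delta ,
\end{equation}
whatever the value of $L$. Let $E$ be the sum of the POVM elements of the wrong answers in step 2. On the ideal state, $\sqrt E$ gives a vector of norm at most $\sqrt\delta/16$. On the actual state it therefore gives a vector of norm at most $\frac{15}{16}\sqrt\delta$. So the failure probability is at most $\delta$.

The remaining allowance of $\sqrt\delta/16$ covers the approximations in the efficient implementation, which is given in Appendix~\ref{app}.
\end{proof}

\begin{lemma}\label{lem:round}
Let $A$ be a contraction, let $u,v$ be unit vectors, and let $a\in(0,1]$. Suppose that $\norm{Au-av}\le\beta$ and $\norm{A^\dagger v-au}\le\beta$. Let $g:[-1,1]\to[-1,1]$ be odd, with $g\geq1-\xi$ on $[a/2,1]$. Then every dilation $W$ of $g(A)$ satisfies
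\begin{equation}
\norm{Wu-v\otimes\ket0}\le\sqrt{2\xi}+4\beta/a .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat A=\left(\begin{smallmatrix}0&A^\dagger\\A&0\end{smallmatrix}\right)$ and $w=(u\oplus v)/\sqrt2$. Then $\norm{(\widehat A-a)w}\le\beta$. Since $g$ is odd, $\langle w,g(\widehat A)w\rangle=\mathrm{Re}\langle v,g(A)u\rangle$. For all $x\in[-1,1]$,
\begin{equation}
1-g(x)\le\xi+8(x-a)^2/a^2,
\end{equation}
because the last term is at least $2$ when $x<a/2$. Applying this to the spectrum of $\widehat A$ gives
\[
\norm{Wu-v\otimes\ket0}^2=2-2\,\mathrm{Re}\langle v,g(A)u\rangle\le2\xi+16\beta^2/a^2.\qedhere
\]
\end{proof}

\begin{remark}[Optimality]\label{rem:optimal}
Take $t=0$ and let $\Lambda$ output the maximally mixed state, so that $\gamma=2^{-n}$. Theorem~\ref{thm:reduction} then learns every stabilizer state from $n+\lceil\log(1/\delta)\rceil+10$ copies. Chang, Caro, Larocca and West~\cite[Theorem 1]{CCLW26} show that $n+\lceil\log(1/\delta)\rceil-3$ copies are necessary for $\delta<1/8$. So the number of extra copies in Theorem~\ref{thm:reduction} is optimal up to the additive constant. In this special case their learner is better than ours: it is efficient and has additive constant $4$.
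\end{remark}

\begin{corollary}[Formal Statement of Theorem~\ref{thm:inf-pure}, Point 2]\label{cor:pure}
Let $\mc S$ be any class of pure stabilizer states or of subgroup states, and let $N=N(\mc S)$. For all $t$, we have $F_t(\mc S)\le2^{t-N+13}$ and
\begin{equation}
1-2^{t-N+13}\le\ecl(\mc S,t,t+1)\le2^{N-t+7}.
\end{equation}
The least $t$ with $\ecl(\mc S,t,t+1)\le1/3$ lies in $[N-13,N]$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:reduction} with $\gamma=F_t(\mc S)$ and $\delta=1/3$ gives $N\le t+\log(3/\gamma)+11$, which is the fidelity bound. The error bounds follow from $1-F_t\le\ecl\le1-p_t$ and Theorem~\ref{thm:threshold}. The error is at least $1/2$ for $t\le N-14$, and at most $1-p_N\le1/3$ for $t=N$.
\end{proof}

Since Theorem~\ref{thm:reduction} holds state by state, it also applies to average-case hardness.

\begin{corollary}[Computational Equivalence]
Let $(\mu_n)$ be any sequence of distributions over pure $n$-qubit stabilizer states, and let $t\le\mathrm{poly}(n)$. Suppose a polynomial-time $t\to t+1$ cloner has average fidelity at least $1/\mathrm{poly}(n)$ over $\mu_n$. Then a polynomial-time learner identifies $\psi\sim\mu_n$ from $t+O(\log n)$ copies with probability at least $1/\mathrm{poly}(n)$. Conversely, such a learner on $t$ copies gives such a cloner on $t$ copies.
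\end{corollary}

\begin{proof}
If the average fidelity is at least $2\gamma$, then $f_\Lambda(\psi)\geq\gamma$ with probability at least $\gamma$. Apply Theorem~\ref{thm:reduction} with $\delta=1/2$. For the converse, prepare $t+1$ copies of the stabilizer state that the learner outputs.
\end{proof}

\subsection{Examples and a Limitation}

If $\mc S$ is supported on a subspace of dimension $d$, then summing the success probabilities over $\mc S$ gives
\begin{equation}\label{eq:count}
p_t(\mc S)\le d^{\,t}/|\mc S| .
\end{equation}
For stabilizer states, this counting bound now applies to cloning as well.

\begin{corollary}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Every class $\mc S$ of pure $n$-qubit stabilizer states has $F_t(\mc S)\le2^{t+14}\,|\mc S|^{-1/n}$.
\item Let $\mc S$ be the class of $n$-qubit graph states of maximum degree at most $\Delta$, where $1\le\Delta\le n/2$, and let $b=\lfloor n/(2\Delta)\rfloor$. Then $F_t(\mc S)\le2^{t+14}(e/b)^{\Delta/2}$.
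\end{enumerate}
\end{corollary}

\begin{proof}
For point 1, \eqref{eq:count} gives $N(\mc S)\geq\frac1n\log|\mc S|-1$. For point 2, take $\Delta$ left blocks and $\Delta$ right blocks of $b$ vertices each. Join every left block to every right block by an arbitrary perfect matching, and leave the other vertices isolated. This gives $(b!)^{\Delta^2}\geq(b/e)^{b\Delta^2}$ members of $\mc S$ in a subspace of dimension $2^{2\Delta b}$. Hence $N(\mc S)\geq\frac\Delta2\log(b/e)-1$. In both cases, apply Corollary~\ref{cor:pure}.
\end{proof}

Graph states of maximum degree $\Delta$ can be learned from $O(\Delta\log n)$ copies~\cite{MS22}. So for $\Delta\le n^{0.99}$ their cloning complexity is $\Theta(\Delta\log n)$.

The next example shows that Corollary~\ref{cor:pure} needs more than a finite, well-separated class. For a graph $\mc G$ on $n$ vertices with graph state $\ket{\mc G}$, let
\begin{equation}
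\ket{\psi_{\mc G}}=\big(\ket0\ket+^{\otimes n}+\ket1\ket{\mc G}\big)/\sqrt2 .
\end{equation}
This is the phase state of the cubic polynomial $x_0\sum_{\{i,j\}\in\mc G}x_ix_j$.

\begin{proposition}\label{prop:cubic}
The class $\mc S=\{\psi_{\mc G}\}_{\mc G}$ has $N(\mc S)=\Omega(n)$, but $\ecl(\mc S,t,t+1)\le(t+1)^{-1/2}$ for all $t$.
\end{proposition}

The proof is in Appendix~\ref{app}. It compares two nearby binomial distributions, an idea that appears in the shuffling amplifiers of~\cite{AGSV20,AGHSV24} and, for superpositions of a known and an unknown state, in~\cite{GZ25}.

\subsection{Lower Bound for Mixed States and Sample Amplification}

\begin{theorem}[Formal Statement of Theorem~\ref{thm:inf-mixed}, Point 2]\label{thm:mixed}
Let $\mc S$ be self-averaging, and let $N=N(\mc S)$. Then
\begin{equation}
\ecl(\mc S,t,t+1)\geq\frac12-\frac{26}{N-t}\qquad\text{for all }t<N .
\end{equation}
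\end{theorem}

The constant $1/2$ is optimal. The $n$-bit parity distributions are both subgroup distributions and mixed stabilizer states. They have $p_t\le2^{t-n}$, so $N\geq n$. Yet appending a uniformly random labelled example amplifies them with error $1/2$ for every $t\geq0$.

\begin{proof}
Suppose that the error is $1/2-\eta$ with $0<\eta\le1/2$, and that $D:=N-t\geq26/\eta$. Put $J=\lceil10/\eta\rceil\le D$. We claim that
\begin{equation}\label{eq:induction}
p_{N-j}\geq\frac23\Big(\frac{1+\eta}2\Big)^j\qquad\text{for }0\le j\le J .
\end{equation}
This holds for $j=0$. Assume it for some $j<J$. Then $j\le10/\eta$ and $p_{N-j}\geq2^{-j-1}$. Lemma~\ref{lem:descent} below, with $c=D-j-1$, gives
\begin{equation}
\frac{p_{N-j-1}}{p_{N-j}}\geq\frac12+\eta-2^{3+j-D/2}\geq\frac12+\eta-2^{3-3/\eta}\geq\frac{1+\eta}2 .
\end{equation}
The last step uses $2x\le2^{3x-3}$ for $x=1/\eta\geq2$. This proves \eqref{eq:induction}.

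Theorem~\ref{thm:threshold} gives $p_{N-J}\le432\cdot2^{-J}$, and so $(1+\eta)^J\le648$. But $(1+\eta)^J\geq2^{\eta J}\geq1024$, a contradiction.
\end{proof}

Composing a cloner of error $\epsilon$ with a learner, as in~\cite{BCM26}, loses an additive $\epsilon$ in the success probability. The next lemma shows that spare copies make this loss multiplicative.

\begin{lemma}\label{lem:descent}
Let $\mc S$ be self-averaging, and let $\epsilon=\ecl(\mc S,t,t+1)$. For every $c\geq0$,
\begin{equation}
p_{t+c}\geq(1-\epsilon)\,p_{t+c+1}-4\cdot2^{-c/2}\sqrt{p_{t+c+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $T=t+c+1$, let $\Lambda$ be an optimal cloner, and let $\{M_\tau\}$ attain $p_T$. Replacing $M_\tau$ by $\overline{M_\tau}$, we may assume that each $M_\tau$ commutes with $R_T$. Given $t+c$ copies, apply $\Lambda$ to the first $t$ and then measure.

Fix $\sigma\in\mc S$. Write $M=M_\sigma$, $p=\tr(M\sigma^{\otimes T})\geq p_T$, $\rho=\Lambda(\sigma^{\otimes t})$ and $\omega=\sigma^{\otimes t+1}=Q/r$, where $Q$ is a projector of rank $r$. The success probability is $\tr(M(\rho\otimes\sigma^{\otimes c}))$.

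\textbf{A lower bound on $\rho$.} Write $Q\rho Q=\sum_{i=1}^r\mu_i\ket{e_i}\bra{e_i}$ in an orthonormal basis of the range of $Q$. Set $z_i=\min\{1,1/(r\mu_i)\}$, with $z_i=1$ if $\mu_i=0$, and define
\begin{equation}
Z=\sum_iz_i\ket{e_i}\bra{e_i},\qquad Y=r\,(2I-Z)\rho Z .
\end{equation}
Then $Y\omega=(2I-Z)\rho Z$, and therefore
\begin{equation}\label{eq:minorant}
\rho-\tfrac12(Y\omega+\omega Y^\dagger)=(I-Z)\rho(I-Z)\geq0 .
\end{equation}
The mean of $Y$ satisfies
\begin{equation}
w:=\tr(Y\omega)=\sum_i(2z_i-z_i^2)\mu_i\geq\sum_i\min\{\mu_i,1/r\}\geq1-\epsilon .
\end{equation}
For the last step, test $\omega-\rho$ against the projector onto those $\ket{e_i}$ with $\mu_i<1/r$. Next, $\norm{\sqrt\rho Z^2\sqrt\rho}=\norm{Z\rho Z}\le1/r$. Hence
\begin{equation}
\tr(Y^\dagger Y\omega)=r\tr\big(Z\rho(2I-Z)^2\rho Z\big)\le4r\tr\big(\rho\,\sqrt\rho Z^2\sqrt\rho\big)\le4 .
\end{equation}

\textbf{Averaging.} By \eqref{eq:minorant}, and since $M$ and $\sigma^{\otimes T}$ commute with $R_T$,
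\begin{equation}
\tr\big(M(\rho\otimes\sigma^{\otimes c})\big)\geq\mathrm{Re}\tr\big(M(Y\otimes I^{\otimes c})\sigma^{\otimes T}\big)
=\mathrm{Re}\,\bra{\Psi_\sigma}^{\otimes T}M\,\overline{Y\otimes I^{\otimes c}}\,\ket{\Psi_\sigma}^{\otimes T}.
\end{equation}
By Lemma~\ref{lem:var}, the vector $\overline{Y\otimes I^{\otimes c}}\ket{\Psi_\sigma}^{\otimes T}$ is within $4\cdot2^{-c/2}$ of $w\ket{\Psi_\sigma}^{\otimes T}$. Also $\norm{M\ket{\Psi_\sigma}^{\otimes T}}\le\sqrt p$. So the success probability is at least
\begin{equation}
\max\big\{0,\ (1-\epsilon)p-4\cdot2^{-c/2}\sqrt p\big\}.
\end{equation}
This expression is nondecreasing in $p$, so we may replace $p$ by $p_T$.
\end{proof}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of the efficiency claim in Theorem~\ref{thm:reduction}]
We use Fact~\ref{fact:bell} for the final measurement, so we can take $L=t+c+O(n+\log(1/\delta))$. Deferring the measurements in the circuit for $\Lambda$ gives a block encoding of $V$ of size $O(s)$.

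Let $T\le L$. The group $\Gamma_T$ has $O(T^6)$ explicit generators and order at most $2^{T^2}$. Given generators of a black-box group of order at most $B$, Babai's algorithm~\cite{Bab91} samples an element within total variation distance $\zeta$ of uniform. The number of group operations is polynomial in $\log B$, $\log(1/\zeta)$ and the number of generators. Let $O_z$ be its output on random seed $z$.

Apply Hadamard gates to a seed register, compute $O_z$ reversibly, apply $\ket X\mapsto\ket{O_zX}$, uncompute $O_z$, and apply the Hadamard gates again. This is a block encoding of $\Ex_zR_T(O_z)$, which is within $2\zeta$ of $P_T$ in operator norm. Composing two of these with $V$ gives a block encoding of a contraction $\widetilde A_j$ with $\norm{\widetilde A_j-A_j}\le4\zeta$.

Let $g$ be the polynomial of Fact~\ref{fact:qsvt} with $\theta=\sqrt\gamma/2$, and use the block encoding of $g(\widetilde A_j)$ in place of $W_j$. Lemma~\ref{lem:round} applies to $\widetilde A_j$ with $\beta=2\cdot2^{-j/2}+4\zeta$. So the bound \eqref{eq:step} grows by at most $\sqrt{2\xi}+16\zeta/\sqrt\gamma$, plus the error of compiling into a fixed gate set. Choose each of these three terms to be at most $\sqrt\delta/(48L)$. Over all rounds they add at most $\sqrt\delta/16$, as required.

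There are at most $L$ rounds. Each makes $O(\gamma^{-1/2}\log(L/\delta))$ uses of a circuit of size $O(s)+\mathrm{poly}(n,L,\log(1/\zeta))$. This gives the stated size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
The class has $2^{n(n-1)/2}$ members on $n+1$ qubits, so \eqref{eq:count} gives $N(\mc S)=\Omega(n)$.

Write $\ket o=\ket0\ket+^{\otimes n}$ and $\ket\phi=\ket1\ket{\mc G}\in\ket o^\perp$. Let $J_{t,k}$ be the map that takes $k$ registers, each in $\ket o^\perp$, places them in order at a $k$-subset of $t$ positions, and fills the other positions with $\ket o$, in uniform superposition over the subsets. For fixed $t$, the $J_{t,k}$ are isometries with orthogonal ranges, and they do not depend on $\mc G$. With $b_t(k)=2^{-t}\binom tk$, we have
\begin{equation}
\ket{\psi_{\mc G}}^{\otimes t}=\sum_{k=0}^t\sqrt{b_t(k)}\,J_{t,k}\ket\phi^{\otimes k}.
\end{equation}
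The cloner applies the partial isometry $\sum_{k\le t}J_{t+1,k}J_{t,k}^\dagger$, extended arbitrarily to a channel. Its output is pure, and its overlap with $\ket{\psi_{\mc G}}^{\otimes t+1}$ is $\sum_k\sqrt{b_t(k)b_{t+1}(k)}=\Ex\sqrt X$, where
\begin{equation}
X=\frac{2(t+1-k)}{t+1},\qquad k\sim b_{t+1}.
\end{equation}
The variable $X$ has mean $1$ and variance $1/(t+1)$. Since $\sqrt x\geq(3x-x^2)/2$ for $x\geq0$, the overlap is at least $1-\frac1{2(t+1)}$. So the trace distance is at most $(t+1)^{-1/2}$.
\end{proof}

\end{document}
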